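# Relaxation Parameters in the Mildly Inertial Subgradient Extragradient Method: A Free-Group Criterion for Affine Mappings and Undecidability for Two Commuting Families

Claude

*Autonomous unpublished manuscript*

**Abstract:** The mildly inertial subgradient extragradient method of Ceng, Qin, Shehu and Yao treats $N$ nonexpansive mappings of a real Hilbert space through a product of relaxations, whose parameters $\delta_{i,n}\in(0,1)$ are left unrestricted. We show that a restriction is needed and determine it. For given mappings, the method converges in norm to the intended solution for all admissible choices of the other data exactly when the parameter vectors do not linger near certain unions of faces of $[0,1]^N$, called traps. In finite dimensions we also find the exact condition for each fixed sequence of viscosity weights. The possible traps are governed by a finite equivalence relation for general mappings, and by proper subgroups of a free group for affine mappings. Asymptotically periodic parameters that succeed for all affine mappings can require a number of steps doubly exponential in $N$. When the mappings form two families that commute with each other, it is undecidable whether given asymptotically periodic parameters always succeed, and some succeed in every finite dimension but fail in $\ell^2$.

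**Keywords:** inertial subgradient extragradient method; nonexpansive mapping; relaxation parameter; free group; undecidability

## 1. Introduction

Let $H$ be a real Hilbert space and $C\subset H$ a nonempty closed convex set. For $A:H\to H$, write $\mathrm{VI}(C,A)$ for the set of $p\in C$ with $\langle Ap,x-p\rangle\ge0$ for all $x\in C$. A mapping $T:H\to H$ is asymptotically nonexpansive if $T^n$ is $(1+\theta_n)$-Lipschitzian, where $0\le\theta_n\to0$. Let $T_1,\dots,T_N$ be nonexpansive mappings of $H$ with a common fixed point. For $d\in[0,1]^N$ put
$$W_d=\big((1-d_N)I+d_NT_N\big)\cdots\big((1-d_1)I+d_1T_1\big).$$
An *array* is a sequence of vectors $\delta_n=(\delta_{1,n},\dots,\delta_{N,n})\in(0,1)^N$.

In 2015, Bnouhachem et al. [2] studied a viscosity scheme of the form
$$\begin{cases}z_n=\beta_nx_n+(1-\beta_n)W_{\delta_n}x_n,\\ x_{n+1}=\alpha_n\nu f(z_n)+\gamma_nx_n+((1-\gamma_n)I-\alpha_n\rho F)z_n,\end{cases}$$
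with $\delta_{n+1}-\delta_n\to0$. In 2019, Ceng et al. [1] added inertia, a subgradient extragradient step and the powers $T^n$, and imposed no condition on the array. Their theorems assume $T^nx_n-T^{n+1}x_n\to0$. They state that $x_n$ converges to the solution if and only if $x_n-x_{n+1}\to0$ and $x_n-W_{\delta_n}x_n\to0$.

The difficulty with a free array lies at the boundary of the cube, where $W_d$ acquires extra fixed points. The cyclic methods of Bauschke [3] and Yamada [4] exclude such points by hypothesis. Other results keep the parameters away from the boundary; see [5,6]. No extra fixed points occur if all factors but one are averaged [7], whereas products of reflectors can have many [8]. Vanishing parameters have been studied for convex combinations [9] and for a resolvent [10]. We know of no characterization for products in which several parameters approach $0$ and $1$ in varying patterns.

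This paper gives one, and so shows how far the freedom claimed in [1] extends.

- Theorem 1 characterizes, for given $T_1,\dots,T_N$, the arrays that work for all other admissible data. In finite dimensions it does so for each fixed $\{\alpha_n\}$.
- Theorem 2 makes the condition algebraic for the class of all nonexpansive mappings and for the class of affine ones. The two answers differ.
- Theorem 3 gives a doubly exponential lower bound on the number of steps for certain arrays that work for all affine mappings. It also gives a doubly exponential upper bound for a model iteration with orthogonal mappings.
- Theorem 4 shows that no algorithmic criterion exists for two families that commute with each other.

Section 2 collects definitions and known results. Section 3 proves the theorems. Section 4 contains examples, including a scalar counterexample to the theorems of [1] as stated.

## 2. Preliminaries

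We write $\to$ and $\rightharpoonup$ for strong and weak convergence. A *tuple* is a list $(T_1,\dots,T_N)$ of nonexpansive self-mappings of $H$ with $\Phi:=\bigcap_i\mathrm{Fix}(T_i)\neq\emptyset$. Distances in the cube refer to the maximum norm $|\cdot|$.

**Definition 1.** For $q\in H$ let $Z(q)=\{d\in[0,1]^N:W_dq=q\}$, a set that contains $0$. The *traps* of the tuple are the sets $Z(q)$ with $q\notin\Phi$.

Let $\mathbb F_N$ be the free group on $t_1,\dots,t_N$. For $U=\{i_1<\dots<i_k\}$ put
$$T_U=T_{i_k}\cdots T_{i_1},\qquad t_U=t_{i_1}\cdots t_{i_k},\qquad U_{<j}=\{i\in U:i<j\},$$
with $T_\emptyset=I$ and $t_\emptyset=1$. For disjoint $S,J\subset\{1,\dots,N\}$, the *face* $[S,J]$ consists of the $d\in[0,1]^N$ that equal $1$ on $S$ and $0$ outside $S\cup J$. Its *pairs* are
$$(S,\emptyset)\qquad\text{and}\qquad(S_{<j}\cup\{j\},\,S_{<j})\quad(j\in J).$$
We identify $S$ with the vertex $[S,\emptyset]$.

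**Lemma 1** ([11]). *Let $a_n\ge0$ satisfy $a_{n+1}\le(1-\lambda_n)a_n+\lambda_nb_n+c_n$, where $\lambda_n\in[0,1]$, $\sum\lambda_n=\infty$, $\limsup b_n\le0$ and $\sum|c_n|<\infty$. Then $a_n\to0$.*

**Lemma 2** ([12,13]). *Let $T:H\to H$ be asymptotically nonexpansive with a fixed point. Then $\mathrm{Fix}(T)$ is closed and convex. If $x_k\rightharpoonup q$ and $x_k-Tx_k\to0$, then $Tq=q$.*

**Lemma 3** ([14]). *Let $A$ be continuous and pseudomonotone, the latter meaning that $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$. A point $q\in C$ lies in $\mathrm{VI}(C,A)$ if and only if $\langle Ax,x-q\rangle\ge0$ for all $x\in C$.*

**Lemma 4.** *The following hold.*

(i) *No algorithm decides whether a finite presentation defines the trivial group* (Adian–Rabin [15]).

(ii) *No algorithm decides whether a finitely presented group has a nontrivial finite quotient* [16].

(iii) *The group $\langle g_i\ (i\in\mathbb Z/4)\mid g_i^{-1}g_{i+1}g_ig_{i+1}^{-2}\rangle$ is infinite and has no nontrivial finite quotient* [17].

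(iv) *Every finitely generated group of invertible real matrices is residually finite* [18].

## 3. Main Results

Given a tuple, we call the remaining data *admissible* under the following conditions.

- $A$ is $L$-Lipschitzian and pseudomonotone on $H$, and sequentially weakly continuous on $C$.
- $T$ is asymptotically nonexpansive, and $\Omega=\Phi\cap\mathrm{Fix}(T)\cap\mathrm{VI}(C,A)\ne\emptyset$.
- $f$ is a contraction with constant $\varsigma$, and $F$ is Lipschitzian and $\eta$-strongly monotone. Also $\nu\ge0$ and $\chi:=\rho\eta-\nu\varsigma>0$.
- $\alpha_n\in(0,1)$, $\alpha_n\to0$, $\sum\alpha_n=\infty$, $\sigma_n\in[0,1]$, $\sigma_n=O(\alpha_n)$ and $\theta_n=o(\alpha_n)$.
- $\beta_n$ and $\gamma_n$ lie in a compact subinterval of $(0,1)$, and $\alpha_n+\gamma_n\le1$.

These conditions are implied by those of [1], whose constant $\tau$ is at most $\rho\eta$. Put $G=\nu f-\rho F$. The set $\Omega$ is closed and convex, and $-G$ is Lipschitzian and $\chi$-strongly monotone. Hence there is a unique $x^*\in\Omega$ with
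$$\langle Gx^*,p-x^*\rangle\le0\qquad\forall p\in\Omega.\tag{1}$$

**Algorithm 1** (Algorithms 3 and 4 of [1]). Choose $x_0,x_1\in H$, $\gamma>0$ and $l,\mu\in(0,1)$.

*Step 1.* Set $u_n=x_n+\sigma_n(x_n-x_{n-1})$ and $y_n=P_C(u_n-\ell_nAu_n)$. Here $\ell_n$ is the first of $\gamma,\gamma l,\gamma l^2,\dots$ for which $\ell_n\|Au_n-Ay_n\|\le\mu\|u_n-y_n\|$.

*Step 2.* With $C_n=\{x:\langle u_n-\ell_nAu_n-y_n,x-y_n\rangle\le0\}$, set
$$v_n=P_{C_n}(u_n-\ell_nAy_n),\qquad z_n=\beta_nx_n+(1-\beta_n)W_{\delta_n}v_n.$$

*Step 3.* With $\hat x_n=x_n$ or $\hat x_n=u_n$, set
$$w_n=\gamma_n\hat x_n+(1-\gamma_n)T^nz_n,\qquad x_{n+1}=w_n+\alpha_n\big(\nu f(x_n)-\rho FT^nz_n\big).$$

By [1, Lemma 8 and inequality (10)], we have $\ell_n\ge\min\{\gamma,\mu l/L\}$ and
$$\|v_n-p\|^2\le\|u_n-p\|^2-(1-\mu)\big(\|u_n-y_n\|^2+\|v_n-y_n\|^2\big).\tag{2}$$
The proof of (2) there uses only $p\in\mathrm{VI}(C,A)$.

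An array is *valid* for a tuple if $x_n\to x^*$ for all admissible data and all choices in Algorithm 1.

Our counterexamples use the *model data with anchor $q$*: $C=H$, $A=0$, $T=F=I$, $\nu=\rho=1$ and $f\equiv q$. These also meet the requirements of [1], and give $v_n=u_n$ and $x^*=P_\Phi q$. With $\sigma_n=0$ we obtain the *model iteration*
$$x_{n+1}=\alpha_nq+\gamma_nx_n+(1-\gamma_n-\alpha_n)z_n,$$
which satisfies
$$\|x_{n+1}-q\|\le(1-\alpha_n)\|x_n-q\|+\|W_{\delta_n}q-q\|.\tag{3}$$

For $x\in H$ and $d\in[0,1]^N$, let $x^0=x$, $x^i=(1-d_i)x^{i-1}+d_iT_ix^{i-1}$ and $r_i=\|T_ix^{i-1}-x^{i-1}\|$. Define
$$\mathcal D_d(x)=\sum_id_i(1-d_i)r_i^2,\qquad\mathcal E_d(x)=\mathcal D_d(x)+\|W_dx-x\|^2.$$

**Lemma 5.** *Let $p\in\Phi$.*

(i) $\|W_dx-p\|^2\le\|x-p\|^2-\mathcal D_d(x)$.

(ii) $\|W_{d'}x-W_dx\|\le\sum_i|d'_i-d_i|r_i\le2N\|x-p\|\,|d'-d|$.

(iii) *If $d\in Z(q)$, the smallest face containing $d$ lies in $Z(q)$. A face lies in $Z(q)$ if and only if $T_Uq=T_Vq$ for each of its pairs $(U,V)$.*

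*In particular, a tuple has finitely many traps, and each is a union of faces.*

**Proof.** The identity for the squared norm of a convex combination gives $\|x^i-p\|^2\le\|x^{i-1}-p\|^2-d_i(1-d_i)r_i^2$. Summing proves (i).

The intermediate points $\tilde x^i$ for $d'$ satisfy $\|\tilde x^i-x^i\|\le\|\tilde x^{i-1}-x^{i-1}\|+|d_i'-d_i|r_i$, and $r_i\le2\|x-p\|$. This proves (ii).

Let $W_dq=q$, and let $[S,J]$ be the smallest face containing $d$. By (i) with $x=q$, we have $r_j=0$ for $j\in J$. Thus $x^{i-1}=T_{S_{<i}}q$ for all $i\le N+1$, and $T_Uq=T_Vq$ for every pair. Conversely, these equalities imply by induction that $x^{i-1}=T_{S_{<i}}q$ for every $d\in[S,J]$. Hence $W_dq=q$ on the whole face. □

The next lemma is a quantitative demiclosedness principle for varying parameters.

**Lemma 6.** *If $q_k\rightharpoonup q$ and $d^k\in[0,1]^N\setminus Z(q)$, then*
$$\liminf_{k\to\infty}\frac{\mathcal E_{d^k}(q_k)}{\mathrm{dist}(d^k,Z(q))}>0.$$

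**Proof.** Write $\varepsilon_k\in(0,1]$ for the denominator, and suppose the quotient tends to $0$ along a subsequence. Let $\omega_i$ be $0$ if $d_i^k<\varepsilon_k/2$, be $1$ if $d_i^k>1-\varepsilon_k/2$, and be $\frac12$ otherwise. Passing to a further subsequence, we may assume that $\omega$ does not depend on $k$.

In all three cases $|\omega_i-d_i^k|^2\le d_i^k(1-d_i^k)/\varepsilon_k$. Lemma 5(ii) therefore gives
$$\|W_\omega q_k-q_k\|\le(N+1)\big(\mathcal E_{d^k}(q_k)/\varepsilon_k\big)^{1/2}\to0.$$
By Lemma 2, $\omega\in Z(q)$. So $Z(q)$ contains the smallest face containing $\omega$. That face is within $\varepsilon_k/2$ of $d^k$, a contradiction. □

**Lemma 7.** *For any array and admissible data, $\{x_n\}$ is bounded. There are constants $c,M>0$ and numbers $s_n\ge\|x_n-x^*\|^2$, $e_n\ge0$ and $b_n=2\langle Gx^*,x_n-x^*\rangle+o(1)$ such that, for large $n$,*
$$s_{n+1}\le(1-\chi\alpha_n)s_n+\alpha_nb_n-ce_n,\tag{4}$$
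$$\mathcal E_{\delta_n}(v_n)\le Me_n,\qquad\|y-x_n\|^2\le Me_n\quad\text{for }y\in\{x_{n-1},u_n,y_n,v_n,T^nx_n\}.\tag{5}$$

**Proof.** Put $R_n=\|x_n-x^*\|$, $\Delta_n=\|x_n-x_{n-1}\|$, and define $h_n\ge0$ by
$$h_n^2=\|u_n-y_n\|^2+\|v_n-y_n\|^2+\mathcal D_{\delta_n}(v_n)+\|x_n-W_{\delta_n}v_n\|^2+\|\hat x_n-T^nz_n\|^2.$$
Apply (2), Lemma 5(i), and the convex combination identity for $z_n$ and $w_n$. For some $c_1>0$ this gives
$$\|w_n-x^*\|^2\le(1+\theta_n)^2(R_n+\sigma_n\Delta_n)^2-c_1h_n^2.$$

Let $k_n=h_n+\sigma_n\Delta_n$. Each of $u_n,y_n,v_n,W_{\delta_n}v_n,z_n,T^nz_n,T^nx_n,w_n$ lies within $O(k_n)$ of $x_n$. Hence $x_{n+1}=w_n+\alpha_nG_n$, where $\|G_n-Gx_n\|=O(k_n)$ and $\|G_n\|=O(1+R_n+k_n)$. Strong monotonicity yields
$$\langle G_n,w_n-x^*\rangle\le\langle Gx^*,x_n-x^*\rangle-\chi R_n^2+O\big(k_n(1+R_n+k_n)\big).$$

Expand $R_{n+1}^2$, using $\sigma_n=O(\alpha_n)$, $\theta_n=o(\alpha_n)$ and $2\alpha_nab\le\alpha_n^{1/2}a^2+\alpha_n^{3/2}b^2$. We get
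$$R_{n+1}^2\le(1-2\chi\alpha_n)R_n^2+2\alpha_n\langle Gx^*,x_n-x^*\rangle-c_1h_n^2+o(1)(h_n^2+\Delta_n^2)+o(\alpha_n)(1+R_n^2).$$
From $\Delta_{n+1}\le\|w_n-x_n\|+\alpha_n\|G_n\|$ we get, for some $c_2>0$,
$$\Delta_{n+1}^2\le c_2h_n^2+o(1)\Delta_n^2+o(\alpha_n)(1+R_n^2).$$
None of these estimates assumes boundedness. They give (4) and (5) with
$$s_n=R_n^2+\frac{c_1}{2c_2}\Delta_n^2,\qquad e_n=h_n^2+\Delta_n^2.$$

Finally, $b_n\le\chi s_n/2+c_3$ for a constant $c_3$. Thus $s_{n+1}\le\max\{s_n,2c_3/\chi\}$ for large $n$, which proves boundedness. □

**Lemma 8.** *If $x_{n_k}\rightharpoonup q$ and $e_{n_k}+e_{n_k+1}\to0$, then $q\in\mathrm{Fix}(T)\cap\mathrm{VI}(C,A)$.*

**Proof.** Along $n=n_k$, (5) gives
$$\|Tx_n-x_n\|\le(1+\theta_1)\|x_n-T^nx_n\|+(2+\theta_{n+1})\|x_{n+1}-x_n\|+\|T^{n+1}x_{n+1}-x_{n+1}\|\to0.$$
So $Tq=q$ by Lemma 2.

The rest adapts the argument of [1,19]. We have $y_{n_k}\rightharpoonup q$, so $q\in C$. The projection inequality, the lower bound on $\ell_n$ and $u_{n_k}-y_{n_k}\to0$ give $\liminf\langle Ay_{n_k},x-y_{n_k}\rangle\ge0$ for $x\in C$. If $Aq=0$, we are done. Otherwise fix $t>0$. Since $Ay_{n_k}\rightharpoonup Aq$, eventually $\langle Ay_{n_k},x+tAq-y_{n_k}\rangle>0$. Pseudomonotonicity then gives $\langle A(x+tAq),x+tAq-q\rangle\ge0$. Let $t\downarrow0$ and use Lemma 3. □

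For a finite interval $B$ of positive integers, put
$$\alpha(B)=\sum_{n\in B}\alpha_n,\qquad D_Z(B)=\sum_{n\in B}\mathrm{dist}(\delta_n,Z).$$

**Theorem 1.** *Fix a tuple and an array.*

(i) *Fix an admissible $\{\alpha_n\}$. If $x_n\to x^*$ for all admissible choices of the other data, then every trap $Z$ satisfies*
$$D_Z(B_k)\to\infty\quad\text{whenever }\min B_k\to\infty\text{ and }\inf_k\alpha(B_k)>0.\tag{6}$$
*If $\dim H<\infty$, the converse holds.*

(ii) *In any $H$, with admissible data, $x_n\to x^*$ provided that for some $P\ge1$ and every trap $Z$,*
$$D_Z([n,n+P))\big/\alpha([n,n+P))\to\infty.$$

(iii) *In any $H$, the array is valid if and only if every trap $Z$ satisfies*
$$\liminf_{n\to\infty}D_Z([n,n+P))>0\quad\text{for some }P\ge1.\tag{7}$$

**Proof.** *Step 1. Condition (6) is necessary.* Suppose that $Z=Z(q)$ is a trap and that $\min B_k\to\infty$, $\alpha(B_k)\ge\varepsilon>0$ and $D_Z(B_k)\le M_0$. Take the model data with anchor $q$, and translate so that $x^*=0$. Then $q\ne0$. Assume that $x_n\to0$, so that also $w_n,z_n\to0$.

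Fix $t\in(0,1)$. For $d\in Z$, the convex set $\mathrm{Fix}(W_d)$ contains $0$ and $q$, hence $tq$. Lemma 5(ii) gives
$$\|w_n-tq\|\le\|x_n-tq\|+o(\alpha_n)+2Nt\|q\|\,\mathrm{dist}(\delta_n,Z).$$
Moreover $x_{n+1}-tq=(1-\alpha_n/t)(w_n-tq)+\alpha_n(w_n/t-z_n)$. Therefore, for large $n$,
$$\|x_{n+1}-tq\|\le\|x_n-tq\|-\tfrac12\alpha_n\|q\|+2Nt\|q\|\,\mathrm{dist}(\delta_n,Z).$$
Sum over $B_k$ and let $k\to\infty$. We obtain $\varepsilon/2\le2NtM_0$, which is false for small $t$.

*Step 2. Choice of blocks.* For the two sufficiency statements, we partition the indices into consecutive intervals $B_k=[n_k,n_{k+1})$ of length at least two such that
$$\alpha(B_k)\to0,\qquad D_Z(B_k)/\alpha(B_k)\to\infty\quad\text{for every trap }Z.\tag{8}$$
In (ii), take blocks of length $2P$. Under (6), take each block as short as possible subject to having length at least two and $D_Z(B_k)\ge1$ for all traps. Such blocks exist by (6). Deleting the last index leaves either a single index or an interval with $D_Z<1$ for some trap. Since $\alpha_n\to0$ and there are finitely many traps, (6) forces $\alpha(B_k)\to0$.

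*Step 3. Reduction to blocks on which $\sum e_n$ is small.* Put $E_k=\sum_{B_k}e_n$ and $\lambda_k=1-\prod_{B_k}(1-\chi\alpha_n)$. Then $\lambda_k/\alpha(B_k)\to\chi$. Iterating (4) gives, for large $k$,
$$s_{n_{k+1}}\le(1-\lambda_k)s_{n_k}+\lambda_k\Big(\chi^{-1}\max_{B_k}b_n-\frac{cE_k}{2\lambda_k}\Big).$$
If the last bracket has upper limit at most $0$, then $s_{n_k}\to0$ by Lemma 1. Then $s_n\to0$ by (4) and (8), as required.

Suppose instead that the bracket exceeds a positive constant along a subsequence, to which we now restrict $k$. Since $b_n$ is bounded,
$$E_k=O(\alpha(B_k)),\qquad\liminf_k\max_{B_k}b_n>0.\tag{9}$$
We may assume $x_{n_k}\rightharpoonup q$. By Lemma 8, $q\in\mathrm{Fix}(T)\cap\mathrm{VI}(C,A)$.

*Step 4. We have $x_{j_k}\rightharpoonup q$ for every choice of $j_k\in B_k$.* For blocks of bounded length this follows from (5) and $E_k\to0$.

Let $\dim H<\infty$. By Lemma 6 there are $\varepsilon,M_1>0$ such that $\mathrm{dist}(d,Z(q))\le M_1\mathcal E_d(v)$ for all $d$ and all $v$ with $\|v-q\|\le2\varepsilon$. Inequality (2) with $p=q$, Lemma 5(ii) and boundedness give
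$$\|x_{n+1}-q\|\le\|x_n-q\|+O\big(\alpha_n+\mathrm{dist}(\delta_n,Z(q))\big).$$
For large $k$, if $n\in B_k$ and $\|x_n-q\|\le\varepsilon$, then (5) shows that the last term is $O(\alpha_n+e_n)$. Induction through the block yields
$$\max_{B_k}\|x_n-q\|\le\|x_{n_k}-q\|+O(\alpha(B_k)+E_k)\to0.$$

*Step 5. Sufficiency in (i) and (ii).* By Step 4 and (5), $v_{j_k}\rightharpoonup q$ for every choice of $j_k\in B_k$. Lemma 6 and (5) thus provide $M_2$ with
$$\mathrm{dist}(\delta_n,Z(q))\le M_2e_n\qquad(n\in B_k,\ k\text{ large}).$$
By (9), $D_{Z(q)}(B_k)=O(\alpha(B_k))$. By (8), $Z(q)$ is not a trap, so $q\in\Omega$. Now (1) and Step 4 give $\limsup_k\max_{B_k}b_n\le0$, contrary to (9).

*Step 6. Proof of (iii).* Since there are finitely many traps, (7) implies the hypothesis of (ii) for every admissible $\{\alpha_n\}$. If (7) fails for a trap $Z$, choose successive disjoint intervals $B_k=[n_k,n_k+k)$ with $D_Z(B_k)\le1$. Put $\alpha_n=1/(2k)$ for $n_k\le n<n_{k+1}$, and $\alpha_n=\frac12$ for $n<n_1$. Then (6) fails, and Step 1 applies. □

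Let $\mathcal S=\{S_1,\dots,S_P\}$ be a list of distinct vertices, and extend $S_n$ periodically. The *array of $\mathcal S$* is
$$\delta_{i,n}=\begin{cases}1-\epsilon_n,&i\in S_n,\\ \epsilon_n,&i\notin S_n,\end{cases}\qquad\epsilon_n=\frac{2^{-n-4}}N.$$

**Corollary 1.** *The array of $\mathcal S$ is valid for a tuple if and only if no trap contains $\mathcal S$. If $\mathcal S\subset Z(q)$ with $q\notin\Phi$, the model iteration with anchor $q$ converges to the non-solution $q$.*

**Proof.** If each trap omits a vertex of $\mathcal S$, then (7) holds. If $\mathcal S\subset Z(q)$, then $\|W_{\delta_n}q-q\|=O(\epsilon_n)$ by Lemma 5(ii). Apply (3) and Lemma 1. □

We now determine which sets lie in traps. Let $Z$ be a nonempty union of faces. Its pairs are the pairs of all faces contained in it. Let $\sim$ be the smallest equivalence relation on the subsets of $\{1,\dots,N\}$ that contains these pairs and satisfies
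$$U\sim V,\quad U,V\subset\{1,\dots,i-1\}\quad\Longrightarrow\quad U\cup\{i\}\sim V\cup\{i\}.\tag{10}$$
Let $K_Z\le\mathbb F_N$ be generated by the elements $t_Ut_V^{-1}$, where $(U,V)$ runs over the pairs. Both conditions below are decidable, the second by Stallings' folding [20]. The completion of partial injections to permutations also comes from [20].

**Theorem 2.** (i) *$Z$ lies in a trap of some tuple if and only if $\{i\}\not\sim\emptyset$ for some $i$.*

(ii) *$Z$ lies in a trap of some tuple of affine mappings if and only if $K_Z\ne\mathbb F_N$.*

*In both cases the tuple can be found in dimension at most $2^N$. An array is valid for all tuples (respectively, all affine tuples) if and only if (7) holds for every $Z$ described in* (i) *(respectively,* (ii)*).*

**Proof.** (i) Let $Z\subset Z(q)$. The relation $T_Uq=T_Vq$ contains the pairs by Lemma 5(iii) and satisfies (10). If $\{i\}\sim\emptyset$ for all $i$, it follows that $q\in\Phi$.

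Conversely, let $X$ be the set of classes of $\sim$. By (10), the rule $[U]\mapsto[U\cup\{i\}]$ for $U\subset\{1,\dots,i-1\}$ is a well-defined partial map. Extend it to $\pi_i:X\to X$, and define on $\mathbb R^X$
$$(T_ix)_s=\Big(\sum_{s':\,\pi_i(s')=s}x_{s'}^2\Big)^{1/2}.$$
The reverse triangle inequality on each fibre shows that $T_i$ is nonexpansive. It fixes $0$ and maps the basis vector $\mathbf e_s$ to $\mathbf e_{\pi_i(s)}$. For $q=\mathbf e_{[\emptyset]}$ we have $T_Uq=\mathbf e_{[U]}$. Thus $Z\subset Z(q)$, and $T_iq\ne q$ whenever $\{i\}\not\sim\emptyset$.

(ii) Let $K=K_Z\ne\mathbb F_N$, and let $X$ be the set of cosets $Kt_U$. Right multiplication by $t_i$ is a partial injection of the finite set $X$. Extend it to a permutation, and let $T_i$ be its permutation matrix. For $q=\mathbf e_K$ we have $T_Uq=\mathbf e_{Kt_U}$. So $Z\subset Z(q)$, and $q\notin\Phi$ because some $t_i\notin K$.

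Conversely, let $K_Z=\mathbb F_N$ and $Z\subset Z(q)$ for an affine tuple. After a translation, the $T_i$ are linear with norm at most one. Let $X$ be the finite set of those points $T_Uq$ that have norm $\|q\|$. If $a$ and $T_ia$ lie in $X$, then $T_i^*T_ia=a$. Hence $T_i$ is a partial injection of $X$. Extending these injections to permutations defines a right action of $\mathbb F_N$ on $X$.

Norms cannot increase along a product. So if $T_Uq\in X$, the same holds for every initial segment of $U$, and $q\cdot t_U=T_Uq$. By Lemma 5(iii), this applies to both members of every pair. Therefore $K_Z=\mathbb F_N$ fixes $q$, and $T_Uq=q$ whenever $T_Uq\in X$. Each index $i$ occurs in a member $U$ of some pair, since otherwise $K_Z$ would be proper. The segments $U_{<i}$ and $U_{<i}\cup\{i\}$ now give $T_iq=q$. Hence $q\in\Phi$.

The last assertion follows from Theorem 1(iii), because (7) passes to nonempty subsets of $Z$. □

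Thus the array of $\mathcal S$ is valid for all affine tuples exactly when the words $t_S$, $S\in\mathcal S$, generate $\mathbb F_N$. Such an array can still be extremely slow.

**Theorem 3.** *Consider the model iteration with $x_1=q$, $\|q\|=1$, linear orthogonal mappings $T_i$, and the array of a list $\mathcal S$ with $K_{\mathcal S}=\mathbb F_N$. Let $n^*$ be the first $n$ with $\max_i\|T_ix_n-x_n\|\le\frac12$.*

(i) *For $N=2k+5$, $k\ge1$, one can choose $\mathcal S$, the mappings and $q$ so that $n^*>2^{2^k-5}$ for all admissible $\alpha_n,\beta_n,\gamma_n$.*

(ii) *If $\alpha_n=1/(n+1)$ and $\beta_n=\gamma_n=\frac12$, then always $n^*\le2^{O(2^N)}$.*

**Proof.** *Step 1. The list.* Let $m=2^k$, and name the generators, in order,
$$t_1,\dots,t_k,\ a,\ b,\ s,\ c,\ h,\ t_1',\dots,t_k'.$$
For $0\le j<m$, let $g_j$ be the increasing product of those $t_i$ for which the $i$th binary digit of $j$ is $1$. Define $g_j'$ from the $t_i'$ in the same way. Let $\mathcal S$ correspond to the increasing words
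$$\begin{gathered}g_jg_j',\quad g_j\,ah\,g_j',\quad g_j\,bh\,g_j'\qquad(0\le j<m),\\ g_j\,s\,g_{j+1}',\quad g_j\,absh\,g_{j+1}'\qquad(0\le j<m-1),\\ g_{m-1}\,c\,g_0',\qquad g_{m-1}\,ac\,g_1',\qquad a.\end{gathered}$$

Put $K=K_{\mathcal S}$ and $p_j=Kg_j=K(g_j')^{-1}$. The first row of words gives $p_ja=p_jb=p_jh^{-1}$. So if one of $a,b,h$ fixes $p_j$, all three do. This holds for $p_0=K$. If it holds for $p_j$, the second row gives $p_js=p_{j+1}=p_{j+1}h$. Hence it holds for all $j$.

The third row now gives $p_0=p_{m-1}c=p_1$. Thus $p_0s=p_0$, and $p_j=p_0s^j=K$ for all $j$. It follows that every generator lies in $K$.

*Step 2. The lower bound.* Regard $\mathbb C^m$, with basis $\mathbf e_0,\dots,\mathbf e_{m-1}$, as a real Hilbert space. Assign mappings to the generators as follows.

- Both $t_i$ and $t_i'$ permute the coordinates by changing the $i$th binary digit of the index.
- The letter $s$ is the cyclic coordinate shift $\mathbf e_j\mapsto\mathbf e_{j+1}$.
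- Both $a$ and $b$ multiply coordinate $j$ by $\zeta_j=\exp(\mathrm i\pi2^{j-m})$, and $h$ multiplies it by $\zeta_j^{-1}$.
- The letter $c$ is a real orthogonal map with $\mathbf e_{m-1}\mapsto\mathbf e_0$ and $\mathrm i\mathbf e_{m-1}\mapsto\mathbf e_1$.

Let $q=\mathbf e_0$. Since $\zeta_{j+1}=\zeta_j^2$ and $\zeta_{m-1}=\mathrm i$, every listed word, applied from left to right, fixes $q$, except for the word $a$. That word moves $q$ by at most $\pi2^{-m}$. By (3) and Lemma 5(ii),
$$\|x_n-q\|\le n\pi2^{-m}+2N\sum_j\epsilon_j\le\tfrac14\qquad(n\le2^{m-5}).$$
For these $n$ we have $\|T_1x_n-x_n\|\ge\sqrt2-\frac12>\frac12$. This proves (i).

*Step 3. An error bound.* For any list and mappings as in the theorem, we claim that
$$\max_i\|T_ix-x\|\le3^{2^N}\max_{S\in\mathcal S}\|T_Sx-x\|.\tag{11}$$
Start with every subset of $\{1,\dots,N\}$ in a class of its own. Merge two classes whenever this is forced by a pair $(S,\emptyset)$, by the implication in (10), or by its converse. Suppose $D\ge\max_S\|T_Sx-x\|$ bounds $\|T_Ux-T_Vx\|$ within classes. Since the $T_i$ are isometries, $3D$ is such a bound after one merger. There are fewer than $2^N$ mergers.

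At the end, each $i$ defines a partial injection of the classes. Completing these to permutations gives an action in which $K_{\mathcal S}=\mathbb F_N$ fixes the class of $\emptyset$. That class therefore contains every $\{i\}$, which proves (11).

*Step 4. The upper bound.* Let $\xi_n=\|W_{\delta_n}x_n-x_n\|$ and $P=|\mathcal S|\le2^N$. We have $\|x_n\|\le1$ and $\|z_n\|^2\le\|x_n\|^2-\xi_n^2/4$. Hence
$$\|x_{n+1}\|^2\le\|x_n\|^2+\alpha_n-\xi_n^2/16\qquad(n\ge3).$$
For $j\ge3$ this gives $\sum_{jP\le n<2jP}\xi_n^2\le32$. So $\xi_n\le6/\sqrt j$ on some $P$ consecutive indices in this range. On these indices, $\|x_{n+1}-x_n\|\le8/\sqrt j$ and $\|T_{S_n}x_n-x_n\|\le7/\sqrt j$. The first of these iterates, $x$, thus satisfies $\|T_Sx-x\|\le23P/\sqrt j$ for all $S\in\mathcal S$. Take $j=(46P\,3^{2^N})^2$ and use (11) to get $n^*\le2jP$. □

Call a tuple of $N=3m$ mappings *bipartite* if each of $T_1,\dots,T_m$ commutes with each of $T_{m+1},\dots,T_{3m}$. Left and right multiplications by orthogonal matrices are an example. For this class, nothing like Theorem 2 is possible. The proof follows the idea of Mihailova's construction and of Miller's theorem on generating $\mathbb F_k\times\mathbb F_k$ [21]. Cleve et al. [22] likewise use commuting operators to transfer relations from a vector to its orbit.

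**Theorem 4.** *From a finite presentation of a group $Q$ one can compute $m$ and a list $\mathcal S$ of vertices of $[0,1]^{3m}$ with the following properties.*

(i) *The array of $\mathcal S$ is valid for all bipartite tuples in all Hilbert spaces if and only if $Q$ is trivial.*

(ii) *It is valid for all bipartite tuples in all finite-dimensional Hilbert spaces if and only if $Q$ has no nontrivial finite quotient.*

*Consequently, neither property of $(m,\mathcal S)$ is decidable. Moreover, among lists that fail for some finite-dimensional bipartite tuple, the least dimension of such a tuple has no computable upper bound in terms of $m$.*

**Proof.** *Step 1. A presentation by increasing words.* Let $\ell\ge3$ bound the lengths of the relators. Introduce letters $(g,j)$, where $g$ is a generator or a formal inverse of one and $1\le j\le\ell$. Number them $1,\dots,m$ in nondecreasing order of $j$. The *defining words* are
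$$(g,j)(g^{-1},j')\quad(j<j'),\qquad(h_1,1)\cdots(h_r,r)\quad\text{for each relator }h_1\cdots h_r.$$
All of them are increasing.

Consider the monoid in which these words equal $1$. The letter $(g^{-1},2)$ has the left inverse $(g,1)$ and the right inverses $(g,j)$, $j\ge3$. These elements therefore coincide and are invertible. Also $(g^{-1},1)(g,2)=1=(g^{-1},1)(g,3)$, so $(g,2)=(g,3)$. Hence $(g,j)$ is independent of $j$ and inverse to $(g^{-1},j)$, and the monoid is $Q$. Write $\bar i\in Q$ for the image of the $i$th letter.

Let $\mathcal S$ consist of the index sets of the defining words, together with
$$\{i,m+i\},\qquad\{m+i,2m+i\}\qquad(1\le i\le m).$$

*Step 2. A nontrivial quotient gives a trap.* Let $\Gamma$ be a nontrivial quotient of $Q$, possibly $Q$ itself. Define orthogonal operators on $\ell^2(\Gamma)$ by
$$T_i\mathbf e_g=\mathbf e_{g\bar i},\qquad T_{m+i}\mathbf e_g=\mathbf e_{\bar i^{-1}g},\qquad T_{2m+i}\mathbf e_g=\mathbf e_{\bar ig}.$$
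This tuple is bipartite. The vector $q=\mathbf e_1$ is fixed by every $T_S$, $S\in\mathcal S$, but is not in $\Phi$.

*Step 3. A trap gives a nontrivial action of $Q$.* Let $\mathcal S\subset Z(q)$ with $q\notin\Phi$, for a bipartite tuple that may be nonlinear. For $i\le m$,
$$T_{2m+i}q=T_{2m+i}T_{m+i}T_iq=T_iT_{2m+i}T_{m+i}q=T_iq.$$
Let $X$ be the set of points $Vq$, where $V$ is a finite, possibly empty, product of mappings of the second family. It is bounded because $\Phi\ne\emptyset$. For $i\le m$ and every defining word $S$,
$$T_iVq=VT_{2m+i}q\in X,\qquad T_SVq=VT_Sq=Vq.$$
Thus $x\cdot\bar i=T_ix$ defines a right action of $Q$ on $X$. Every element and its inverse act nonexpansively, so the action is isometric.

If the action were trivial, we would get $T_iq=q$, then $T_{m+i}q=q$ and $T_{2m+i}q=q$, contrary to $q\notin\Phi$. With Step 2 and Corollary 1, this proves (i).

*Step 4. Finite dimensions.* Let $\dim H=n<\infty$ in Step 3. The isometries of $X$ extend uniquely to affine isometries of its affine hull. They fix the centre of the smallest ball containing $X$. We obtain a nontrivial homomorphism $Q\to\mathrm O(n)$. By Lemma 4(iv), $Q$ has a nontrivial finite quotient. With Step 2 this proves (ii). Undecidability follows from Lemma 4(i),(ii).

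Suppose that a computable function $\varphi(m)$ bounded the least dimension of failure. Then $Q$ would have a nontrivial finite quotient exactly when it has a nontrivial homomorphism into $\mathrm O(\varphi(m))$. This is a first-order statement about real numbers, so it is decidable [23]. That contradicts Lemma 4(ii). □

**Remark 1.** Theorem 1 assumes nothing about the iterates, unlike the theorems of [1]. Its condition (7) allows discontinuous patterns of parameters, all of which may approach $\{0,1\}$. For a single fixed $\{\alpha_n\}$ in infinite dimensions, we have proved a necessary condition and a sufficient condition, and do not claim that they coincide.

## 4. Applications

**Example 1 (some restriction is necessary).** Let $H=\mathbb R$, $T_1=T_2=-I$ and $q=1$. Take the model iteration with $\alpha_n=1/(n+1)$, $\beta_n=\gamma_n=\frac12$ and $\delta_{1,n}=\delta_{2,n}=1-\alpha_n^2$. By (3) and Lemma 1, $x_n\to1$, whereas $\Omega=\{0\}$. Yet
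$$T^nx_n-T^{n+1}x_n=0,\qquad x_n-x_{n+1}\to0,\qquad x_n-W_{\delta_n}x_n\to0.$$
So Theorems 1 and 2 of [1] need an additional hypothesis, and $\delta_{n+1}-\delta_n\to0$ does not suffice. The gap is in [1, Lemma 10], where demiclosedness is applied to a mapping $W$ that depends on $n$.

**Example 2 (a sharp rate).** Let $N=2$, $\alpha_n=(n+1)^{-a}$ and $\delta_{1,n}=\delta_{2,n}=1-(n+1)^{-b}$, where $0<a\le1$ and $b>0$. By Theorem 2(i), no trap contains an edge through $(1,1)$. Hence $\mathrm{dist}(\delta_n,Z)\ge(n+1)^{-b}$ for every trap $Z$ and all large $n$, with equality for the trap of Example 1. By Theorem 1(i),(ii), convergence to $x^*$ holds for all tuples and all other admissible data if and only if $b<a$.

**Example 3 (affine and nonlinear mappings differ).** The array of $\mathcal S$ is valid for all tuples if and only if each $i$ is the largest element of some $S\in\mathcal S$. Indeed, this condition gives $\{i\}\sim\emptyset$ by induction on $i$. If it fails at $i$, take $H=\mathbb R$, $T_j=I$ for $j<i$, $T_i=-I$ and $T_jx=|x|$ for $j>i$. Then $Z(1)$ is a trap containing $\mathcal S$.

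For $N=2$, alternating near $(1,0)$ and $(1,1)$ is therefore valid for all tuples. Alternating near $(0,1)$ and $(1,1)$ is not. It is nevertheless valid for all affine tuples, because $t_2$ and $t_1t_2$ generate $\mathbb F_2$.

**Example 4 (failure in infinite dimensions only).** Apply Theorem 4 to Higman's group from Lemma 4(iii). Here $\ell=5$ and $m=40$. We obtain an explicit array for $120$ mappings that is valid for every bipartite tuple in every $\mathbb R^n$. For a bipartite tuple of permutation operators on $\ell^2$, the same array makes the model iteration converge to a non-solution.
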